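\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathrsfs,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\Ss}{\mathscr{S}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{A Short Convergence Proof for Distributed Unknown Input Observers via the Disagreement Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Yang, Li and Chen proposed a distributed unknown input observer (UIO) in which some nodes may violate the local rank condition. We give a short proof of their convergence theorem under their three assumptions: a connected undirected graph, bounded unknown inputs at the violating nodes, and a joint subspace condition. One quadratic Lyapunov function handles both types of node, with no reduction of the error system, and shows that convergence is exponential. Two conventions left open in the original statement have to be fixed. First, a node satisfying the rank condition takes its coupling directions in the kernel of its output matrix, which is always possible. Second, the matrix norms in the bound on the switching gain are read entrywise; a weaker gain condition also suffices. Two examples show that the statement is false in general for orthogonal coupling directions and for induced norms.
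\end{abstract}

\section{Introduction}

A centralized unknown input observer (UIO) for a linear time-invariant system exists under a detectability condition and a rank condition on the output and unknown input matrices \cite{darouach,chen}. The distributed UIOs of \cite{yang,caowang} ask only for joint detectability, as distributed observers with known inputs do \cite{kim,han}, but they keep the rank condition at every node.

Discontinuous coupling removes this requirement when the unknown inputs are bounded. A full-order design with sign coupling was introduced in \cite{ecc} and developed in \cite{geometric}, and a different observer with adaptive gains appears in \cite{caoyin}. The main theorem of Zhao, Yang, Li and Chen \cite[Theorem~1]{source} concerns a mixed network, with linear reduced-order observers where the rank condition holds and sign-coupled observers elsewhere. Its proof splits the errors into orthogonal components, treats the two types of node separately, discards the components that decay, and analyzes the remaining system. The proof in \cite{ecc} makes the same reduction. Since the discarded components also occur inside the sign function, they are not a vanishing perturbation of the vector field, and this route needs a further robustness argument.

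This article makes two contributions. 1) We prove the theorem without any such reduction. In the derivative of the total disagreement between neighboring estimates, the sign terms and unknown inputs together contribute a nonpositive amount. What remains is a quadratic form, and by Finsler's lemma its sign has to be checked on one subspace only. This also yields exponential convergence. 2) We identify two conventions that the theorem needs. Its statement does not say how a certain quotient space is represented in $\R^n$, nor which matrix norms are meant. We represent that space inside the kernel of the local output matrix and read the norms entrywise. With the orthogonal representation used in the proof in \cite{source}, or with the induced norms used in the calculation in \cite{ecc}, the statement is false in general, so those readings admit no proof.

The tools are not new. The disagreement function comes from consensus theory \cite{olfati}, and it was used for sign protocols in \cite{cortes}. Finsler's lemma \cite{finsler} plays the part that Schur complements play in \cite{han}. The estimate that produces the threshold for the linear gain is the one in \cite{ecc}, the closest earlier argument. The simplification comes from applying the disagreement function to the full error rather than to a component of it.

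Section~\ref{sec:pre} collects the background and Section~\ref{sec:problem} states the problem. Section~\ref{sec:uio} describes the observer and proves the theorem. Section~\ref{sec:examples} gives the two examples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\col$ and $\diag$ for vertical and block-diagonal stacking, $M^\dagger$ for the pseudoinverse, and $\sigma_{\min}(M)$ for the least singular value. The partition $\mathbb{C}=\mathbb{C}_g\cup\mathbb{C}_b$ is symmetric about the real axis, with $\mathbb{C}_g$ contained in the open left half-plane.

For a matrix, $\|M\|_2$ is the spectral norm and $\|M\|_{\rm row}$ is the largest absolute row sum. The symbols $\|M\|_1$ and $\|M\|_\infty$ have two common readings. The \emph{entrywise} norms are $\sum_{k,l}|m_{kl}|$ and $\max_{k,l}|m_{kl}|$. The \emph{induced} norms are the largest absolute column sum and row sum. Matrices may have no rows or no columns.

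\subsection{Geometric Approach}
Let $\X=\R^n$ and $A_L=A+LC$. A subspace $\W$ is \emph{$(C,A)$-invariant} if $A_L\W\subseteq\W$ for some $L$, called a \emph{friend} of $\W$. The restriction and the induced quotient map are then denoted by $A_L|\W$ and $A_L|\X/\W$.

Given $\bar B$, let $\W^*$ be the smallest $(C,A)$-invariant subspace containing $\im\bar B$, and $\Ss^*$ the smallest unobservability subspace containing $\im\bar B$. We use only the following standard description of $\Ss^*$, which may be taken as its definition: for every friend $L$ of $\W^*$, it is the largest $A_L$-invariant subspace of $\W^*+\Ker C$. See \cite{massoumnia} or, in dual form, \cite[Chap.~5]{wonham}.

\subsection{Quadratic Forms}
\begin{lemma}[Finsler \cite{finsler}]\label{lem:finsler}
Let $R$ be a matrix and $\Gamma$ a quadratic form that is negative on $\Ker R\setminus\{0\}$. Then $\Gamma(\zeta)-\mu\|R\zeta\|_2^2$ is negative definite for some $\mu>0$.
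\end{lemma}
\begin{proof}
For $\mu=1,2,\dots$, the sets of unit vectors with $\Gamma(\zeta)\ge\mu\|R\zeta\|_2^2$ are compact and nested. A common point would satisfy $R\zeta=0$ and $\Gamma(\zeta)\ge0$. Hence one of the sets is empty.
\end{proof}

\section{Problem Statement}\label{sec:problem}

The plant and its sensors are
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad y_i=C_ix,\quad i\in\N=\{1,\dots,N\},
\end{equation}
with $x\in\R^n$ and locally integrable inputs. The nodes communicate over an undirected graph with adjacency entries $a_{ij}=a_{ji}\in\{0,1\}$ and Laplacian $\Lap$. Put $\Lap_n=\Lap\otimes I_n$.

\begin{problem}\label{prob}
At node $i$ the input splits as $Bu=B_iu_i+\bar B_i\bar u_i$, where $u_i$ is known and $\bar u_i$ is not. Each node is to compute an estimate $\hat x_i$ of $x$ from $u_i$, $y_i$ and the estimates of its neighbors.
\end{problem}

\begin{definition}
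A network of observers is a \emph{distributed UIO} if every error $e_i=x-\hat x_i$ tends to zero along every solution.
\end{definition}

A solution is a locally absolutely continuous function that satisfies the equations almost everywhere. The function $\sign$ acts componentwise, and $\sign(0)$ may take any value in $[-1,1]$. This includes Filippov solutions, which exist for all $t\ge0$ because the right-hand sides below grow at most linearly \cite{filippov}.

\section{Unknown Input Observer}\label{sec:uio}

We first recall the subspaces on which the observer of \cite{source} is built, and then turn to its convergence.

\subsection{Subspace Decomposition}
Fix a node and drop its index. Let $P$ be a matrix of full row rank with kernel $\W^*$, representing the projection onto $\X/\W^*$. For a friend $L$ of $\W^*$, let $\bar\X_b^*$ be the spectral subspace of $A_L|\Ss^*/\W^*$ belonging to $\mathbb{C}_b$, and define the inverse image
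\[
\W_g^*=P^{-1}\bar\X_b^* .
\]
The choice of friend is immaterial, since for two friends $P(L-L')C$ vanishes on $\W^*+\Ker C$. By construction,
\begin{equation}\label{eq:chain}
\im\bar B\subseteq\W^*\subseteq\W_g^*\subseteq\W^*+\Ker C .
\end{equation}

The next lemma serves only to show that the observer matrices can be chosen as required. It is essentially known \cite{wonham,ecc,source}, and we prove it for completeness.

\begin{lemma}\label{lem:design}
i) There is a common friend $L$ of $\W^*$ and $\W_g^*$ such that $A_L|\X/\W_g^*$ is Hurwitz.

ii) If $\rank C\bar B=\rank\bar B$, then $EP+FC=I_n$ has a solution $(E,F)$, and
\begin{equation}\label{eq:split}
\W_g^*=\W^*\oplus(\W_g^*\cap\Ker C).
\end{equation}
\end{lemma}
\begin{proof}
i) Take a friend $L_0$ of $\W^*$ and a matrix $H$ with kernel $C\W^*$. Then $\Ker HC=\W^*+\Ker C$, so we may write $PA_{L_0}=\bar AP$ and $HC=\bar CP$. The unobservable subspace of $(\bar C,\bar A)$ is $\Ss^*/\W^*$, so the pair induced modulo $\bar\X_b^*$ is detectable. Every $\bar A+G\bar C$ leaves $\bar\X_b^*$ invariant, and for some $G$ it is therefore Hurwitz modulo $\bar\X_b^*$. Take $L=L_0+P^\dagger GH$, for which $PA_L=(\bar A+G\bar C)P$.

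ii) The rank condition says that $C$ is injective on $\im\bar B$. Hence $LC\bar B=-A\bar B$ for some $L$, so $\W^*=\im\bar B$ and $\W^*\cap\Ker C=0$. Thus $\col(P,C)$ has a left inverse $[E\ F]$, and \eqref{eq:split} follows from \eqref{eq:chain}.
\end{proof}

\subsection{Distributed UIO and Its Convergence}
We now attach the index $i$ to these objects. Let $\N_1$ consist of the nodes with $\rank C_i\bar B_i=\rank\bar B_i$, and let $\N_2=\N\setminus\N_1$. At every node, $L_i$ is any friend of $\W_{g,i}^*$ that makes $A_{L_i}|\X/\W_{g,i}^*$ Hurwitz, where $A_{L_i}=A+L_iC_i$. For $i\in\N_1$ it is also a friend of $\W_i^*$.

For $i\in\N_1$, choose matrices with
\begin{equation}\label{eq:EF}
\bar A_{L_i}P_i=P_iA_{L_i},\qquad E_iP_i+F_iC_i=I_n .
\end{equation}
The design of \cite{source} also calls for a matrix $V_i$ with orthonormal columns such that $\im V_i\simeq\bar\X_{b,i}^*$. By \eqref{eq:split}, $P_i$ provides such an isomorphism when
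\begin{equation}\label{eq:V}
\im V_i=\W_{g,i}^*\cap\Ker C_i,\qquad i\in\N_1,
\end{equation}
and we make this choice. For $i\in\N_2$, let $V_i=W_{g,i}^*$ be an orthonormal basis matrix of $\W_{g,i}^*$.

In terms of the coupling signals
\[
s_i=V_i^\top\sum_{j=1}^Na_{ij}(\hat x_j-\hat x_i),
\]
the observer of \cite{source} at a node $i\in\N_1$ is
\begin{equation}\label{eq:obs1}
\begin{aligned}
\dot z_i&=\bar A_{L_i}z_i-P_iL_iy_i+P_iB_iu_i+\chi P_iV_is_i,\\
\hat x_i&=E_iz_i+F_iy_i,
\end{aligned}
\end{equation}
and at a node $i\in\N_2$ it is
\begin{equation}\label{eq:obs2}
\dot{\hat x}_i=A_{L_i}\hat x_i-L_iy_i+B_iu_i+V_i\big(\chi s_i+\gamma\sign(s_i)\big).
\end{equation}

\begin{assumption}\label{as:graph}
The graph is connected.
\end{assumption}
\begin{assumption}\label{as:input}
$\|\bar u_i(t)\|_\infty\le\bar u_{\max}$ for $i\in\N_2$ and $t\ge0$.
\end{assumption}
\begin{assumption}\label{as:joint}
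$\big(\bigcap_{i\in\N_1}\im V_i\big)\cap\big(\bigcap_{j\in\N_2}\W_{g,j}^*\big)=0$, that is, $\bigcap_{i\in\N}\im V_i=0$.
\end{assumption}

For $i\in\N_1$, let $\tilde A_i$ be the matrix of $A_{L_i}|\bar\X_{b,i}^*$ in the basis $P_iV_i$. For $i\in\N_2$, let it be the matrix of $A_{L_i}|\W_{g,i}^*$ in the basis $V_i$. Set
\[
\bm W_V=\diag(V_i),\quad \bm A_L=\diag(\tilde A_i),\quad \bm Q=\bm W_V^\top\Lap_n\bm W_V .
\]
As in \cite[Lemma~4]{kim}, Assumptions~\ref{as:graph} and~\ref{as:joint} make $\bm Q$ positive definite. Indeed, if $\xi^\top\bm Q\xi=\frac12\sum_{i,j}a_{ij}\|V_i\xi_i-V_j\xi_j\|_2^2$ vanishes, then the vectors $V_i\xi_i$ are all equal, hence zero, and so $\xi=0$.

\begin{theorem}\label{thm}
Consider \eqref{eq:plant} and Problem~\ref{prob}, with the observer matrices chosen as above, including \eqref{eq:V}. Suppose that Assumptions~\ref{as:graph}--\ref{as:joint} hold and that
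\begin{align}
\chi&>\frac{\|\bm A_L\|_2}{\sigma_{\min}(\bm Q)},\label{eq:chi}\\
\gamma&\ge\gamma_0:=\bar u_{\max}\max_{i\in\N_2}\|{W_{g,i}^*}^{\!\top}\bar B_i\|_{\rm row}.\label{eq:gamma}
\end{align}
Then \eqref{eq:obs1}--\eqref{eq:obs2} is a distributed UIO, and its errors decay exponentially. Condition \eqref{eq:gamma} is implied by the condition of \cite{source},
\begin{equation}\label{eq:old}
\gamma>\bar u_{\max}\max_{i\in\N_2}\|\bar B_i\|_1\,\max_{i\in\N_2}\|W_{g,i}^*\|_\infty ,
\end{equation}
with entrywise norms. The same holds with induced norms if each $\bar B_i$, $i\in\N_2$, has one column.
\end{theorem}

Condition \eqref{eq:chi} is void if $\bm W_V$ has no columns, and \eqref{eq:gamma} is void if $\N_2$ is empty.

\begin{proof}
\emph{Error equation.} For $i\in\N_2$ put $P_i=E_i=I_n$, $F_i=0$, $\bar A_{L_i}=A_{L_i}$ and $z_i=\hat x_i$. Then \eqref{eq:EF} and $F_iC_iV_i=0$ hold at every node. Hence $\bm E=\diag(E_i)$, $\bm U=\diag(P_iV_i)$ and $\bar{\bm A}=\diag(\bar A_{L_i})$ satisfy
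\begin{equation}\label{eq:id}
\bm E\bm U=\bm W_V,\qquad \bar{\bm A}\bm U=\bm U\bm A_L,
\end{equation}
the second identity being the definition of $\bm A_L$.

Let $\zeta_i=P_ix-z_i$, so that $e_i=E_i\zeta_i$. By \eqref{eq:EF},
\[
P_i\dot x=\bar A_{L_i}P_ix-P_iL_iy_i+P_iB_iu_i+P_i\bar B_i\bar u_i .
\]
By \eqref{eq:chain}, the last term is zero on $\N_1$ and equals $V_iV_i^\top\bar B_i\bar u_i$ on $\N_2$. Subtracting the observer equations and stacking gives
\begin{equation}\label{eq:error}
\dot\zeta=\bar{\bm A}\zeta-\bm U(\chi s+w),\quad e=\bm E\zeta,\quad s=\bm W_V^\top\Lap_ne,
\end{equation}
where $w_i=0$ on $\N_1$ and $w_i=\gamma\sign(s_i)-V_i^\top\bar B_i\bar u_i$ on $\N_2$. In the latter case $s_i^\top w_i\ge(\gamma-\gamma_0)\|s_i\|_1$ by Assumption~\ref{as:input}. Thus $s^\top w\ge0$.

\emph{Disagreement.} Let $\Phi(\zeta)=\frac12e^\top\Lap_ne\ge0$. Since $e^\top\Lap_n\bm E\bm U=s^\top$, equation \eqref{eq:error} gives, almost everywhere,
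\begin{equation}\label{eq:Phi}
\dot\Phi\le\Gamma(\zeta):=e^\top\Lap_n\bm E\bar{\bm A}\zeta-\chi\|s\|_2^2 .
\end{equation}
Both $\Phi$ and $\Gamma$ are quadratic forms in $\zeta$. At a point $\zeta=\bm U\xi\ne0$ we have $e=\bm W_V\xi$ and $s=\bm Q\xi\neq0$. There $\Phi=\frac12\xi^\top\bm Q\xi>0$ and, by \eqref{eq:id} and \eqref{eq:chi},
\begin{equation}\label{eq:neg}
\Gamma=s^\top\!\bm A_L\xi-\chi\|s\|_2^2
\le\Big(\frac{\|\bm A_L\|_2}{\sigma_{\min}(\bm Q)}-\chi\Big)\|s\|_2^2<0 .
\end{equation}

\emph{Lyapunov function.} Let $R$ have full row rank and kernel $\im\bm U$. By \eqref{eq:id}, $R\bar{\bm A}=A_gR$ for some $A_g$. Since $P_i^{-1}(\im P_iV_i)=\W_{g,i}^*$, the matrix $A_g$ represents the direct sum of the maps $A_{L_i}|\X/\W_{g,i}^*$, so it is Hurwitz. Take $\Pi\succ0$ with $A_g^\top\Pi+\Pi A_g=-I$. By \eqref{eq:neg}, Lemma~\ref{lem:finsler} applies to $\Gamma$ and $R$. With the resulting $\mu$, set
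\[
J(\zeta)=\Phi(\zeta)+\mu(R\zeta)^\top\Pi R\zeta .
\]
Both terms are nonnegative, the first is positive on $\im\bm U\setminus\{0\}$, and the second is positive off $\im\bm U$. So $J$ is positive definite. From \eqref{eq:Phi} and $R\dot\zeta=A_gR\zeta$,
\[
\dot J\le\Gamma(\zeta)-\mu\|R\zeta\|_2^2\le-cJ
\]
for some $c>0$, because the middle form is negative definite. Hence $J$, $\zeta$ and $e=\bm E\zeta$ decay exponentially.

\emph{Condition \eqref{eq:old}.} For any $W$ and $\bar B$, the number $\|W^\top\bar B\|_{\rm row}$ is at most the largest absolute entry of $W$ times the sum of the absolute entries of $\bar B$. This settles the entrywise case. The first factor is at most the induced $\|W\|_\infty$, and the second is the induced $\|\bar B\|_1$ when $\bar B$ has one column.
\end{proof}

For $\N=\N_1$ the theorem needs no bound on the inputs. For $\N=\N_2$ the choice \eqref{eq:V} plays no part, and we obtain \cite[Theorem~1]{ecc}, with the same proviso on the norms and with exponential convergence.

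The choice \eqref{eq:V} covers every design to which the argument in \cite{source} applies. That argument takes $\im V_i\perp\W_i^*$ inside $\W_{g,i}^*$, gives $P_i$ orthonormal rows, and requires $E_i=M_iP_i^\top$ with $\|M_i\|_2\le1$. Thus $\|E_iP_i\|_2\le1$. By \eqref{eq:split}, any $v\in\im V_i$ can be written as $v=b+k$ with $b\in\W_i^*$ and $C_ik=0$. Then $E_iP_iv=k$ by \eqref{eq:EF}, so
\[
\|v\|_2^2\ge\|k\|_2^2=\|v\|_2^2+\|b\|_2^2 .
\]
Hence $b=0$, and \eqref{eq:V} follows by comparing dimensions.

\section{Examples}\label{sec:examples}

The following examples show that neither convention can be dropped. Both have two adjacent nodes, $n=2$, $A=0$ and $L_i=0$. In both, $\W_{g,i}^*=\R^2$ and $\bm A_L=0$, so \eqref{eq:chi} allows every $\chi>0$.

\subsection{Orthogonal Coupling Directions}
Let $B=I_2$ and
\begin{align*}
\bar B_1&=\col(0,1),& C_1&=[\,-2\ \ 1\,],\\
\bar B_2&=\col(1,0),& C_2&=[\,1\ \ {-2}\,].
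\end{align*}
Both nodes lie in $\N_1$. In place of \eqref{eq:V}, take $V_1=\col(1,0)$ and $V_2=\col(0,1)$, which span the orthogonal complements of $\W_1^*$ and $\W_2^*$, and put $P_i=V_i^\top$. Assumptions~\ref{as:graph}--\ref{as:joint} hold. Equation \eqref{eq:EF} forces $E_1=\col(1,2)$, $E_2=\col(2,1)$ and $F_i=\bar B_i$. For $x=0$ and $u=0$, the observer \eqref{eq:obs1} becomes
\[
\dot z_1=\chi(2z_2-z_1),\qquad \dot z_2=\chi(2z_1-z_2).
\]
The solution $z_1=z_2=\exp(\chi t)$ has unbounded errors for every $\chi>0$.

For the same plant, \eqref{eq:V} gives $V_i=E_i/\sqrt5$ up to sign. Assumption~\ref{as:joint} again holds, and Theorem~\ref{thm} gives convergence for every $\chi>0$.

\subsection{Induced Norms}
Let $C_1=I_2$, $C_2=0_{2\times2}$ and
\[
B=\bar B_1=\bar B_2=\begin{bmatrix}2&2\\1&-1\end{bmatrix},\quad
u=\begin{bmatrix}1\\1\end{bmatrix},\quad \bar u_{\max}=1 .
\]
Node 1 lies in $\N_1$, with $\im V_1=0$ and $\hat x_1=x$. Node 2 lies in $\N_2$, and we take $W_{g,2}^*=I_2$. Assumptions~\ref{as:graph}--\ref{as:joint} and \eqref{eq:V} hold, and
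\[
\dot e_2=\col(4,0)-\chi e_2-\gamma\sign(e_2).
\]
With induced norms, \eqref{eq:old} reads $\gamma>3$. However, for every $0<\gamma<4$ the constant $e_2=\col((4-\gamma)/\chi,0)$ is a nonzero solution. Here $\gamma_0=4$, so the threshold in \eqref{eq:gamma} is exact for this example.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem of \cite{source} follows from one inequality for the disagreement function and Finsler's lemma, provided that the coupling directions satisfy \eqref{eq:V} and the switching gain satisfies \eqref{eq:gamma}. The argument treats both types of node together, applies directly to the discontinuous error equation, and gives exponential convergence. Without either proviso the statement can fail.

\begin{thebibliography}{99}

\bibitem{darouach}
M.~Darouach, M.~Zasadzinski, and S.~J. Xu, ``Full-order observers for linear systems with unknown inputs,'' \emph{IEEE Trans. Autom. Control}, vol.~39, no.~3, pp. 606--609, 1994.

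\bibitem{chen}
J.~Chen, R.~J. Patton, and H.-Y. Zhang, ``Design of unknown input observers and robust fault detection filters,'' \emph{Int. J. Control}, vol.~63, no.~1, pp. 85--105, 1996.

\bibitem{yang}
G.~Yang, A.~Barboni, H.~Rezaee, and T.~Parisini, ``State estimation using a network of distributed observers with unknown inputs,'' \emph{Automatica}, vol. 146, 110631, 2022.

\bibitem{caowang}
G.~Cao and J.~Wang, ``A distributed reduced-order unknown input observer,'' \emph{Automatica}, vol. 155, 111174, 2023.

\bibitem{kim}
T.~Kim, C.~Lee, and H.~Shim, ``Completely decentralized design of distributed observer for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~11, pp. 4664--4678, 2020.

\bibitem{han}
W.~Han, H.~L. Trentelman, Z.~Wang, and Y.~Shen, ``A simple approach to distributed observer design for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~1, pp. 329--336, 2019.

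\bibitem{ecc}
R.~Zhao, G.~Yang, T.~Parisini, and B.~Chen, ``Distributed unknown input observer design with relaxed conditions: Theory and application to vehicle platooning,'' in \emph{Proc. European Control Conference}, 2025, pp. 1408--1413; arXiv:2509.08783.

\bibitem{geometric}
R.~Zhao, G.~Yang, T.~Parisini, and B.~Chen, ``Distributed unknown input observer design: A geometric approach,'' arXiv:2603.18335, 2026.

\bibitem{caoyin}
G.~Cao and X.~Yin, ``Distributed observer and controller design for linear systems: A separation-based approach,'' arXiv:2512.00393, 2025.

\bibitem{source}
R.~Zhao, G.~Yang, P.~Li, and B.~Chen, ``Bridging centralized and distributed frameworks in unknown input observer design,'' arXiv:2509.08914, 2025.

\bibitem{olfati}
R.~Olfati-Saber and R.~M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, pp. 1520--1533, 2004.

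\bibitem{cortes}
J.~Cort\'es, ``Finite-time convergent gradient flows with applications to network consensus,'' \emph{Automatica}, vol.~42, no.~11, pp. 1993--2000, 2006.

\bibitem{finsler}
P.~Finsler, ``\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen,'' \emph{Comment. Math. Helv.}, vol.~9, pp. 188--192, 1937.

\bibitem{massoumnia}
M.-A. Massoumnia, ``A geometric approach to failure detection and identification in linear systems,'' Ph.D. dissertation, Massachusetts Institute of Technology, 1986.

\bibitem{wonham}
W.~M. Wonham, \emph{Linear Multivariable Control: A Geometric Approach}, 3rd~ed. New York: Springer, 1985.

\bibitem{filippov}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Dordrecht: Kluwer, 1988.

\end{thebibliography}
\end{document}
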